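# Distributed Strongly Convex Stochastic Optimization with Independent Activations: A Sharp Threshold and the Exact Asymptotic Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the fundamental limits of distributed strongly convex stochastic optimization when, at iteration $k$, each node wakes up independently with probability $\zeta_k$ and a link works only if both endpoints are awake. The centralized mean square error (MSE) decays as $k^{-\gamma}$, with $\gamma=1$ for noisy gradients and $\gamma=p/(p+1)$ for noisy function values and smoothness degree $p\ge2$. Existing methods retain this rate with $\zeta_k$ slightly above $k^{-1/4}$. We show that, for $\zeta_k\sim\sqrt{a/k}$, the rate is attainable *if and only if* $a\kappa>\gamma$, where $\kappa$ is the edge connectivity of the network. Otherwise, the best possible MSE is $k^{-a\kappa+o(1)}$. For first order optimization we also find the optimal constant: each node's share of the centralized variance is multiplied by an exponential moment of a first passage percolation time. The corresponding limit law is a heavy-tailed Gaussian mixture. The lower bounds cover all algorithms, and they are attained by a method with messages of fixed length.

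## I. Introduction

Consider $N$ networked nodes that seek the minimizer of

$$f(x)=\sum_{j=1}^N f_j(x),\qquad x\in\mathbb R^d,$$

where node $j$ observes only noisy gradients or noisy values of its own strongly convex cost $f_j$. Sahu, Jakovetić, Bajović and Kar [1] study a way of saving transmissions that needs no coordination. At iteration $k$ each node switches its radio on with probability $\zeta_k$, and two neighbors communicate if both happen to be awake. With $\zeta_k$ of order $k^{-1/4+\epsilon}$, their methods keep the centralized rates $1/k$ (first order) and $k^{-2/3}$ (zeroth order). Their bounds depend on the network through its algebraic connectivity.

These guarantees concern particular recursions. We ask what the protocol itself permits. How rarely can the nodes wake up before *no* algorithm keeps the centralized rate, and how much accuracy is lost before that point?

**Contributions.** Both questions have exact answers on the scale $\zeta_k\sim\sqrt{a/k}$, where a link works only about $a\log k$ times in $k$ iterations.

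1. The centralized rate $k^{-\gamma}$ is attainable exactly when $a\kappa>\gamma$. The threshold depends on the network only through the size $\kappa$ of a minimum cut. We also find the optimal exponent at and below the threshold.
2. In first order optimization, the optimal MSE at node $i$ is asymptotically $k^{-1}\sum_j v_j\,\mathbb E e^{T_{ij}/a}$. Here $\sum_jv_j$ is the centralized constant, and $T_{ij}$ is the distance from $i$ to $j$ when the edges have independent exponential lengths. We prove a limit law and a matching local minimax bound.
3. In terms of the per-node communication cost $\mathcal C_k$, the rates $\mathcal C_k^{-4/3+\epsilon}$ and $\mathcal C_k^{-8/9+\epsilon}$ of [1] improve to $\mathcal C_k^{-2}$ and $\mathcal C_k^{-4/3}$. No nonincreasing activation schedule does better.

The lower bounds charge only for a single trip of each node's data across the network. Optimization appears to need many trips, because a node must learn where to query before its data become useful. Our main task is to show that the additional trips are asymptotically free, all the way down to the threshold.

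The proposed method sends $O(Nd^2)$ numbers per message, against $d$ in [1]. It uses Lipschitz Hessians for both oracles, while [1] needs them only in the zeroth order case.

**Brief literature review.** Three groups of works are relevant.

The first concerns random communication that thins out over time. Reference [2] introduces the protocol for linear estimation and obtains the rate $\mathcal C_k^{-2+\epsilon}$. There, all local gradients vanish at the solution. Reference [1] removes this restriction and gives, to our knowledge, the best published rates for the present problem. Reference [3] treats stochastic approximation with link probabilities that vanish much more slowly than the step size. None of these works gives a converse for the protocol.

The second group lets the nodes communicate at agreed times. For first order optimization, $O(\sqrt k)$ rounds suffice in [4], and growing batches reduce the number to $O(\log k)$ for smooth costs [5]. Reference [6] computes the variance inflation of local SGD under deterministic synchronization schedules, where the limit is Gaussian. Such schedules are unavailable under independent activations, and our lower bounds do not apply to them. The square-root cost of uncoordinated meetings is familiar from radio synchronization [7].

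The third group studies information flow in stationary random networks. Reference [8] shows that a minimum cut determines the large deviation rate of consensus. Reference [9] identifies the age of information in Poisson gossip with a first passage time. We use that time reversal argument, on a logarithmic time scale, in Lemma V.1. Neither work considers optimization.

We also rely on classical ideas: averaging [10], high order gradient estimates and the centralized rate $k^{-p/(p+1)}$ [11], one-step correction of a pilot estimate (see [12] for a distributed version), and local minimax bounds by perturbation of a fixed problem [13].

**Paper organization.** Section II presents the model and the algorithm. Section III states the results, and Section IV evaluates them on examples. Sections V and VI analyze the algorithm, Section VII proves the lower bounds, and Section VIII concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf e_l$ for the coordinate vectors, and $\Rightarrow$ for convergence in law. Positive constants $c,C$ may change from line to line. They may depend on the graph, the dimension, the schedule, the constants in the assumptions and fixed exponents, but not on time.

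## II. Model and the proposed algorithm

**Assumption 1.** For known constants $0<\mu<L$ and $M>0$, each $f_j$ satisfies $\mu I\preceq\nabla^2f_j\preceq LI$ and has an $M$-Lipschitz Hessian.

Let $x^*$ be the minimizer of $f$, and put $H_j=\nabla^2f_j(x^*)$ and $H=\sum_jH_j$.

### A. Communication scheme

The nodes form a connected undirected graph $G$ on $\{1,\dots,N\}$, $N\ge2$. Its edge connectivity $\kappa$ is the least number of edges whose removal disconnects it. Slot $k=1,2,\dots$ has four steps.

1. Each node makes one oracle query.
2. Each node wakes up with probability $\zeta_k$, independently of the other nodes and of everything that came before.
3. A link is *active* if both endpoints are awake. Messages are exchanged simultaneously over the active links.
4. Each node $i$ outputs an estimate $x_i(k)$.

The communication cost is $\mathcal C_k=\sum_{t\le k}\zeta_t$.

**Assumption 2.** $k\zeta_k^2\to a\in(0,\infty]$.

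The schedules of [1] have $a=\infty$. For finite $a$, we have $\mathcal C_k\sim2\sqrt{ak}$.

An *algorithm* is any rule by which the nodes choose queries, messages and estimates from what they have observed. It may use shared randomness, and its memory and messages are unrestricted.

Let $S_{ij}(k)$ be the latest slot whose oracle answer at $j$ can reach $i$ by the end of slot $k$. Thus $S_{ii}(k)=k$. For $j\ne i$, it is the largest $s$ such that the successive links of some path from $j$ to $i$ are active in slots $s=s_1<s_2<\dots\le k$. It is $0$ if there is no such path. Put $S(k)=\min_{i,j}S_{ij}(k)$.

### B. Zeroth and first order oracles

A query of node $j$ at $y$ in slot $k$ returns $f_j(y)+u_j(k)$ (zeroth order) or $\nabla f_j(y)+u_j(k)$ (first order). Let $\mathcal F_k$ be the history preceding the answers in slot $k$, including the query points.

**Assumption 3.** $\mathbb E[u_j(k)\mid\mathcal F_k]=0$ and $\mathbb E[\|u_j(k)\|^2\mid\mathcal F_k]\le\sigma^2(1+\|y\|^2)$.

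**Assumption A** (zeroth order only). For an integer $p\ge2$, each $f_j$ has an $M$-Lipschitz $p$-th derivative.

For $p=2$ this adds nothing to Assumption 1. Define

$$(\gamma,\nu)=\Big(\frac p{p+1},\frac13\Big)\ \text{ (zeroth order)},\qquad(\gamma,\nu)=\Big(1,\frac12\Big)\ \text{ (first order)}.$$

In both cases $\gamma<3\nu$. Fix $\sigma,B>0$, and let $\mathcal P$ be the class of problems that satisfy these assumptions and $|f_j(0)|+\|\nabla f_j(0)\|\le B$. The worst-case MSE of an algorithm is

$$\mathcal R_i(k)=\sup_{\mathcal P}\mathbb E\|x_i(k)-x^*\|^2 .$$

The next assumption is used only in Theorem III.2.

**Assumption B** (first order only). Given $\mathcal F_k$, the noises at different nodes are uncorrelated, and $u_j(k)$ has covariance $\Sigma_j(y)$, where $\Sigma_j(\cdot)$ is continuous at $x^*$. For some $\delta\in(0,2]$, $\mathbb E[\|u_j(k)\|^{2+\delta}\mid\mathcal F_k]\le C(1+\|y\|^{2+\delta})$.

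Let $\mathcal A$ denote the entire activation sequence. The activations in slots $t\ge k$ are independent of $\mathcal F_k$ and the answers in slot $k$ taken together. Hence Assumptions 3 and B remain valid after further conditioning on $\mathcal A$.

### C. The algorithm

A vanishing fraction of the queries drives a safeguarded Newton iteration. Its iterates $z_0,z_1,\dots$, called *anchors*, tell the nodes where to query. The remaining queries are averaged into affine models of the local gradients, from which the estimates are computed.

Call the slots $\lceil m\log m\rceil$, $m\ge2$, *probe slots*, and call the others *regular*. Slot 1 is regular, and the number of regular slots up to $s$ is asymptotic to $s$. Let

$$\mathcal X=\{0\}\cup\{\pm\mathbf e_l\}\cup\{\mathbf e_l+\mathbf e_{l'}\},\qquad 1\le l,l'\le d.$$

Let $n(t)$ be the number of probe slots in $(t,2t]$, divided by $|\mathcal X|$ and rounded down. Fix $t_0\ge2$ such that $n(t)\ge1$ for all $t\ge t_0$. Then $n(t)\ge ct/\log t$ for such $t$.

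*1) Local fits.* Each node passes through rounds $r=0,1,\dots$. All nodes start in round 0, with $z_0=0$ and $t_j^0=t_0$. For $r\ge1$, let $t_j^r$ be the slot at whose end node $j$ enters round $r$.

Put $n=n(t_j^r)$ and $h=n^{-\nu/2}$. In the probe slots of $(t_j^r,2t_j^r]$, node $j$ makes $n$ queries at each point $z_r+h\xi$, $\xi\in\mathcal X$. It clips every coordinate of the answers to $[-\sqrt n,\sqrt n]$ and forms the averages $Y(\xi)$. It then computes

$$\hat g_l=\frac{Y(\mathbf e_l)-Y(-\mathbf e_l)}{2h},\qquad \hat H_{ll'}=\frac{Y(\mathbf e_l+\mathbf e_{l'})-Y(\mathbf e_l)-Y(\mathbf e_{l'})+Y(0)}{h^2}$$

in the zeroth order case, and

$$\hat g=Y(0),\qquad\hat H\mathbf e_l=\frac{Y(\mathbf e_l)-Y(0)}h$$

in the first order case. It projects $\hat H$, in Frobenius norm, onto the symmetric matrices with spectrum in $[\mu,L]$. The resulting *fit* $(\hat g_j^r,\hat H_j^r)$ is released in slot $2t_j^r$. Answers in other probe slots are ignored.

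*2) Anchor update.* A node enters round $r+1$ at the end of the first slot in which it holds all $N$ fits of round $r$. With $\bar g$ and $\bar H$ their averages and $\rho=\mu^2/(3M)$, it sets

$$z_{r+1}=\begin{cases}\Pi_{r+1}(z_r-\bar H^{-1}\bar g),&\|\bar g\|\le\rho,\\ \Pi_{r+1}(z_r-\bar g/L),&\|\bar g\|>\rho.\end{cases}\tag{1}$$

Here $\Pi_{r+1}$ is the projection onto $\{\|x\|\le r+1\}$. All nodes compute the same anchors, at different times.

*3) Affine models.* Let $y_j(t)$ be the anchor of node $j$ during slot $t$. Let $K_j(t)$ be the Hessian estimate from its preceding round, or $\mu I$ in round 0.

In a regular slot the node forms a gradient estimate $g_j(t)$. In the first order case this is the answer at $y_j(t)$. In the zeroth order case, fix $\beta_0,\dots,\beta_p$ with $\sum_{J=0}^p\beta_JJ^m=\mathbf 1\{m=1\}$ for $m=0,\dots,p$. The node draws $l\in\{1,\dots,d\}$ and $J\in\{0,\dots,p\}$ independently and uniformly. With $c_t=t^{-1/(2p+2)}$ and $\hat f$ the answer at $y_j(t)+Jc_t\mathbf e_l$, it sets

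$$g_j(t)=d(p+1)\beta_J\,c_t^{-1}\hat f\,\mathbf e_l .$$

Let $\bar g_j(s)$ and $\bar y_j(s)$ be the averages of $g_j(t)$ and $y_j(t)$ over regular slots $t\le s$. The *model* of node $j$ is

$$\ell_{j,s}(x)=\bar g_j(s)+K_j(s)\,(x-\bar y_j(s)),$$

with $\ell_{j,0}(x)=\mu x$ and $K_j(0)=\mu I$.

*4) Messages and output.* In every slot $s$, before the activations are drawn, node $j$ writes a record. It contains the stamp $s$, the model $\ell_{j,s}$, and the node's last two released fits with their round numbers. Each node stores the freshest record it has seen from every node, and sends these $N$ records over its active links. The estimate $x_i(k)$ is the unique solution of

$$\sum_{j=1}^N\ell_{j,S_{ij}(k)}(x)=0.\tag{2}$$

The algorithm does not use $a$, $\kappa$, $\sigma$ or $B$.

**Remark II.1.** The recursion of [1] cannot be used when $a<\infty$. Take two nodes with exact gradients of $(x\mp1)^2/2$, step size $\alpha_k=\alpha_0/(k+1)$ and mean link weight $b_k$. Then $D_k=\mathbb E[x_1(k)-x_2(k)]/2$ satisfies

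$$D_{k+1}=(1-\alpha_k-2b_k)D_k+\alpha_k.$$

Bounded weights give $b_k=O(\alpha_k)$, so $\liminf D_k>0$.

## III. Convergence rates: main results and interpretations

### A. Main results: zeroth and first order thresholds

**Theorem III.1.** Let Assumption 2 hold. For either oracle and every node $i$:

1. If $a\kappa>\gamma$, the proposed algorithm has $\mathcal R_i(k)=O(k^{-\gamma})$. Every algorithm has $\mathcal R_i(k)\ge ck^{-\gamma}$.
2. If $a\kappa\le\gamma$, the proposed algorithm has $\mathcal R_i(k)\le k^{-a\kappa+o(1)}$. Every algorithm has
$$\mathcal R_i(k)\ge k^{-a\kappa-o(1)}\qquad\text{and}\qquad k^\gamma\mathcal R_i(k)\to\infty .$$

With Lipschitz Hessians, the critical value of $a$ is therefore $1/\kappa$ for gradients and $2/(3\kappa)$ for function values. At the critical value itself the centralized rate is lost. The exponent $a\kappa$ comes from the event that a minimum cut stays silent for almost the entire run.

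### B. Main results: exact first order asymptotics

Give the edges of $G$ independent exponential lengths of mean one, and let $T_{ij}$ be the resulting shortest path distance. With $\Sigma_j=\Sigma_j(x^*)$ and the convention $T_{ij}/\infty=0$, define

$$v_j=\operatorname{tr}(H^{-1}\Sigma_jH^{-1}),\qquad \Gamma_i(a)=\sum_{j=1}^Nv_j\,\mathbb E\,e^{T_{ij}/a}.$$

**Theorem III.2.** Consider the first order oracle under Assumptions 1–3 and B.

1. For every $a\in(0,\infty]$, the proposed algorithm satisfies
$$\sqrt k\,(x_i(k)-x^*)\Rightarrow\sum_{j=1}^Ne^{T_{ij}/(2a)}H^{-1}\Sigma_j^{1/2}Z_j,\tag{3}$$
where the $Z_j$ are standard Gaussian vectors, independent of each other and of the edge lengths.
2. If $a\kappa>1$, then $k\,\mathbb E\|x_i(k)-x^*\|^2\to\Gamma_i(a)<\infty$.
3. Let the noises be independent $\mathcal N(0,\Sigma_j)$ vectors with $\Sigma_j\succ0$. For $\theta=(\theta_1,\dots,\theta_N)$, consider the costs $f_j(x)-\theta_j^\top x$, whose sum has minimizer $x_\theta^*$. Every algorithm satisfies
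$$\lim_{\epsilon\downarrow0}\ \liminf_{k\to\infty}\ \sup_{\|\theta\|\le\epsilon}k\,\mathbb E_\theta\|x_i(k)-x_\theta^*\|^2\ge\Gamma_i(a).\tag{4}$$
The proposed algorithm attains equality, also with $\limsup$ in place of $\liminf$.

The value $\Gamma_i(\infty)=\sum_jv_j$ is the centralized constant of [10]. With nondegenerate noise, it is reached exactly when $a=\infty$. For finite $a$, node $i$ sees only a random fraction $e^{-T_{ij}/a}$ of the data of node $j$, and this is the only loss.

By (3), the typical error has order $k^{-1/2}$ even below the threshold. However, if all $v_j>0$, the limit has a finite $q$-th moment exactly when $q<2a\kappa$; see (6). The threshold $a\kappa=1$ is where its variance becomes infinite.

### C. Main results: communication rates

**Corollary III.3.** If $\gamma/\kappa<a<\infty$, the proposed algorithm has $\mathcal R_i(k)=O(\mathcal C_k^{-2\gamma})$. In the setting of Theorem III.2, it also has

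$$\mathcal C_k^2\,\mathbb E\|x_i(k)-x^*\|^2\to4a\Gamma_i(a).$$

Conversely, for every nonincreasing schedule $(\zeta_k)$, every algorithm and every $k$,

$$\mathcal R_i(k)\ge c\,(1+\mathcal C_k)^{-2\gamma},$$

where $c$ does not depend on the schedule.

## IV. Examples

Assume that all $v_j$ equal $v>0$.

*Trees.* Here $\kappa=1$, and $T_{ij}$ is a sum of $\operatorname{dist}(i,j)$ exponentials. For $a>1$,

$$\Gamma_i(a)=v\sum_j\Big(\frac a{a-1}\Big)^{\operatorname{dist}(i,j)}.$$

For two nodes, the communication constant $4a\Gamma_i(a)$ is smallest at $a=1+1/\sqrt2$, where it equals $4(3+2\sqrt2)v$.

*Rings.* The critical value is $a=\gamma/2$ for every $N\ge3$, although the algebraic connectivity has order $N^{-2}$. The size of the ring affects only the constant in the rate.

*Complete graphs.* A set of $l$ nodes has $l(N-l)$ boundary edges. For $a>1/(N-1)$, ordering the nodes by distance from $i$ gives

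$$\frac{\Gamma_i(a)}{\Gamma_i(\infty)}=\frac1N\sum_{m=1}^N\ \prod_{l=1}^{m-1}\Big(1-\frac1{a\,l(N-l)}\Big)^{-1}.$$

Take $a=\alpha\log N/N$ and let $N\to\infty$. The logarithm of the product is

$$\frac{1+o(1)}{\alpha\log N}\sum_{l<m}\Big(\frac1l+\frac1{N-l}\Big).$$

This is bounded, and it tends to $1/\alpha$ when $m/N$ stays away from 0 and 1. The ratio therefore tends to $e^{1/\alpha}$. Thus $a$ of order $1/N$ secures the centralized rate, while a bounded loss in the constant requires order $\log N/N$.

## V. Proof of the main results: convergence rates

We first control the stamps $S_{ij}(k)$. We then show that $O(\log\log k)$ trips across the network make the anchors accurate, and that these trips cost only logarithmic factors. Finally, we show that anchor errors enter (2) at higher order. All bounds in this section are uniform over $\mathcal P$.

**Lemma V.1.** For $0<b<a\kappa$ there is $C_b\ge1$ such that

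$$\mathbb E(1+S(k))^{-b}\le C_b(1+k)^{-b},\qquad k\ge0.\tag{5}$$

Moreover, $(S_{ij}(k)/k)_j\Rightarrow(e^{-T_{ij}/a})_j$ for each $i$.

*Proof.* Fix $i$ and $k\ge1$, and explore backward in time. Put $A_{k+1}=\{i\}$. Obtain $A_t$ from $A_{t+1}$ by adding every node joined to $A_{t+1}$ by a link active in slot $t$. Then $S_{ij}(k)$ is the largest $t\in[1,k]$ with $j\in A_t$, or $0$ if there is none.

A nonempty proper subset has at least $\kappa$ boundary edges, and two distinct edges involve at least three nodes. The subset therefore grows in slot $t$ with probability at least $\max\{\zeta_t^2,\ \kappa\zeta_t^2-\kappa^2\zeta_t^3\}$. Fix $b'\in(b,a\kappa)$. For large $t$ this probability is at least $b'/t$. Hence the probability of no growth in slots $s,\dots,u-1$ is at most $C(s/u)^{b'}$.

Put $\tau_0=k+1$. Let $\tau_{m+1}$ be the next slot below $\tau_m$ in which the set grows, or $0$ if there is none. Once the set is full or $\tau_m=0$, put $\tau_{m+1}=\tau_m$ instead. Given the exploration down to $\tau_m$, the ratio $(1+\tau_m)/(1+\tau_{m+1})$ exceeds $x$ with probability at most $Cx^{-b'}$. Its conditional $b$-th moment is therefore bounded. Since $\tau_{N-1}=\min_jS_{ij}(k)$, multiplying these bounds and summing over $i$ proves (5).

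If $a=\infty$, the probability of no growth in slots $(1-\epsilon)u\le t<u$ tends to zero as $u\to\infty$, for each $\epsilon>0$. Thus $\tau_{N-1}/k\to1$ in probability.

Let $a<\infty$ and fix $R>0$. Whenever a link is active in a slot $t\in[ke^{-R/a},k]$, assign it a point at $a\log(k/t)$. The slots are independent, and a given link is active with probability $(a+o(1))/t$. Two or more links are active with probability $O(t^{-3/2})$, which sums to $o(1)$ over these slots. By the Poisson limit theorem, the point processes of the links converge to independent unit rate Poisson processes on $[0,R]$.

The entry times of the exploration, truncated at $R$, are continuous at configurations with distinct points. In the limit each boundary edge is crossed at unit rate. By memorylessness, the entry times have the joint law of $(T_{ij})_j$, as in [9]. Letting $R\to\infty$ completes the proof. ∎

If a minimum cut separates $j$ from $i$, then $T_{ij}$ is at least the shortest edge length in that cut, which is exponential with rate $\kappa$. Every $i$ has such a $j$. Together with Lemma V.1 and Fatou's lemma, this gives, for $b>0$,

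$$\max_j\mathbb E\,e^{bT_{ij}/a}<\infty\iff b<a\kappa.\tag{6}$$

Define the anchor error and the fit error by

$$\Delta_r=\|z_r-x^*\|,\qquad w_r=\max_j\Big(\|\hat g_j^r-\nabla f_j(z_r)\|+\|\hat H_j^r-\nabla^2f_j(z_r)\|^2\Big).$$

While node $i$ is in round $r$, no node can enter round $r+2$. Any record of $j$ that $i$ then holds with stamp at least $2t_j^r$ therefore contains the round $r$ fit. Consequently,

$$t_i^{r+1}=\min\{k:\ S_{ij}(k)\ge2t_j^r\text{ for all }j\}.\tag{7}$$

The round times thus depend only on $\mathcal A$, and $t_i^{r+1}\ge2\max_jt_j^r$. In particular, the round number in slot $t$ is at most $\log_2t$.

We use Rosenthal's inequality [14, Thm. 2.12]: for martingale differences $D_t$ and $q\ge2$,

$$\mathbb E\Big|\sum_tD_t\Big|^q\le C_q\Big[\mathbb E\Big(\sum_t\mathbb E[D_t^2\mid\text{past}]\Big)^{q/2}+\sum_t\mathbb E|D_t|^q\Big].\tag{8}$$

**Lemma V.2.** $\mathbb E[w_r^3\mid\mathcal A]\le C(1+r)^C\big(\min_jn(t_j^r)\big)^{-3\nu}$.

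*Proof.* Condition on $\mathcal A$. Since $\|z_r\|\le r$, each coordinate of an answer used in the fit has conditional second moment at most $\Lambda=C(1+r)^4$, where we take $\Lambda\ge1$. Clipping changes its conditional mean by at most $\Lambda/\sqrt n$. The centered clipped answers are bounded by $2\sqrt n$ and have conditional variance at most $\Lambda$. By (8), their sum has sixth moment at most $Cn^3\Lambda^3$. Hence the largest error $\varepsilon$ among the averages $Y(\xi)$ has $L^6$ norm at most $C\Lambda n^{-1/2}$.

By Taylor's formula, the gradient and Hessian errors are at most $C(h^2+\varepsilon/h)$ and $C(h+\varepsilon/h^2)$ in the zeroth order case. In the first order case they are at most $\varepsilon$ and $C(h+\varepsilon/h)$. Projection does not increase the Frobenius error. With $h=n^{-\nu/2}$, the two $L^6$ norms are at most $C\Lambda n^{-\nu}$ and $C\Lambda n^{-\nu/2}$ in both cases. ∎

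**Lemma V.3.** There are constants $\vartheta\in(0,1)$ and $C_1$ such that, with $\Psi(x)=\min\{\vartheta x,C_1x^2\}$,

$$\Delta_{r+1}\le\max\{\Psi(\Delta_r),\,Cw_r\}\qquad\text{whenever }r\ge\|x^*\|\text{ and }w_r\le\rho/2 .$$

*Proof.* The projection in (1) does not increase the distance to $x^*$. The averages $\bar g$ and $\bar H$ approximate the gradient and Hessian of $f/N$ at $z_r$ within $w_r$ and $\sqrt{w_r}$.

A Newton step gives

$$\Delta_{r+1}\le\mu^{-1}\Big(\sqrt{w_r}\,\Delta_r+\frac M2\Delta_r^2+w_r\Big)\le\frac M\mu\Delta_r^2+Cw_r.$$

It is taken only if $\mu\Delta_r\le\rho+w_r\le\mu^2/(2M)$, so $(M/\mu)\Delta_r^2\le\Delta_r/2$.

A gradient step gives $\Delta_{r+1}\le(1-\mu/L)\Delta_r+w_r/L$. It is taken only if $L\Delta_r\ge\rho/2$, so $\Delta_r\le(2L/\rho)\Delta_r^2$.

In both cases $\Delta_{r+1}\le\min\{\vartheta^2\Delta_r,C\Delta_r^2\}+Cw_r$, where $\vartheta^2=\max\{1/2,1-\mu/L\}$. Now use $x+y\le\max\{x/\vartheta,\,y/(1-\vartheta)\}$. ∎

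Put

$$W_j(t)=\|y_j(t)-x^*\|+\|K_j(t)-H_j\|^2.$$

The bound on the round number gives $W_j(t)\le C\log(1+t)$ deterministically.

**Lemma V.4.** For $0<q\le3$ and $0<b<\min\{a\kappa,q\nu\}$, the variable $\bar W_k=\max_j\max_{k<t\le2k}W_j(t)$ satisfies $\mathbb E\bar W_k^q\le Ck^{-b}$.

*Proof.* We may assume that $k$ is large. Let $m=\lceil C_0\log\log k\rceil$, with $C_0$ chosen below. Define $k_0=k$ and $k_{l+1}=\lfloor S(k_l)/2\rfloor$.

For $u\ge1$, the event $\{k_l=u\}$ depends only on activations after slot $u$, so it is independent of $S(u)$. Fix $b'$ with $b<b'<\min\{a\kappa,q\nu\}$. Applying (5) $m$ times gives

$$\mathbb E(1+k_m)^{-b'}\le(2^{b'}C_{b'})^m(1+k)^{-b'}\le(\log k)^Ck^{-b'}.\tag{9}$$

Condition on $\mathcal A$ and suppose that $k_m\ge t_0$. Write $\bar t^r=\max_jt_j^r$, and let $r_0$ be the largest $r$ with $\bar t^r\le k_m$. By (7), $\bar t^r\le k_{l+1}$ implies $\bar t^{r+1}\le k_l$. Hence every node has entered round $r_0+m$ by the end of slot $k$.

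Let $r_1\le\log_2(2k)$ be the highest round entered by the end of slot $2k$. Put

$$w=\max\{w_r:\ r_0+2\le r<r_1\}.$$

For these rounds, (7) gives $k_m<t_j^r\le k$, so $n(t_j^r)\ge ck_m/\log k$. By Lemma V.2,

$$\mathbb E[w^3\mid\mathcal A]\le(\log k)^C(1+k_m)^{-3\nu}.$$

Suppose that $w\le\rho/2$. Lemma V.3 applies from round $r_0+2+\lceil\|x^*\|\rceil$ through round $r_1-1$, and the initial error is at most $C\log k$. The map $\Psi$ is increasing and $\Psi(x)\le x$. After $l$ steps, the error is therefore at most $\max\{\Psi^{\circ l}(C\log k),Cw\}$.

The linear bound on $\Psi$ brings $C\log k$ below $1/(2C_1)$ in $O(\log\log k)$ steps. The quadratic bound then brings it below $1/k$ in $O(\log\log k)$ further steps. For $C_0$ large enough,

$$\Delta_r\le k^{-1}+Cw,\qquad r_0+m-1\le r\le r_1.$$

A node that is in round $r$ during a slot $t\in(k,2k]$ thus has

$$W_j(t)\le\Delta_r+2w_{r-1}+2M^2\Delta_{r-1}^2\le C(w+k^{-1}).$$

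If $w>\rho/2$, the deterministic bound gives $\bar W_k\le Cw\log k$. Combining the two cases and using Jensen's inequality,

$$\mathbb E[\bar W_k^q\mid\mathcal A]\le(\log k)^C(1+k_m)^{-q\nu}.$$

This also holds when $k_m<t_0$, by the deterministic bound. Take expectations and apply (9). ∎

Lemma V.4 and the deterministic bound imply

$$\sup_t\mathbb E\|y_j(t)\|^4\le C.\tag{10}$$

Write $\ell_{j,s}(x^*)-\nabla f_j(x^*)=U_j(s)+Q_j(s)$, where, averaging over regular slots $t\le s$,

$$U_j(s)=\operatorname{avg}_t\big[g_j(t)-\nabla f_j(y_j(t))\big],$$

$$Q_j(s)=\operatorname{avg}_t\big[\nabla f_j(y_j(t))-\nabla f_j(x^*)-K_j(s)(y_j(t)-x^*)\big].$$

For $s=0$, put $U_j(0)=0$ and $Q_j(0)=\mu x^*-\nabla f_j(x^*)$.

**Lemma V.5.** For $0<b<\min\{a\kappa,3\nu\}$ and $s\ge0$,

$$\mathbb E\|U_j(s)\|^2\le C(1+s)^{-\gamma},\qquad\mathbb E\|Q_j(s)\|^2\le C(1+s)^{-b}.$$

*Proof.* The case $s=0$ is immediate. In the first order case, $U_j(s)$ averages martingale differences whose second moments are bounded by (10).

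In the zeroth order case, Taylor's formula and the choice of the $\beta_J$ show that $g_j(t)$ has conditional bias at most $Cc_t^p=Ct^{-\gamma/2}$. By (10), its second moment is at most $Cc_t^{-2}=Ct^{1-\gamma}$. The averaged bias is $O(s^{-\gamma/2})$, and the averaged martingale part has second moment $O(s^{-\gamma})$.

For $Q_j$, Assumption 1 gives, with $\Delta=\|y-x^*\|$,

$$\|\nabla f_j(y)-\nabla f_j(x^*)-H_j(y-x^*)\|\le\min\{M\Delta^2,L\Delta\}\le C\Delta^{3/2}.$$

Also, $\|K_j(s)-H_j\|\,\|y_j(t)-x^*\|\le W_j(s)^{3/2}+W_j(t)^{3/2}$. Therefore

$$\|Q_j(s)\|\le W_j(s)^{3/2}+\frac Cs\sum_{t\le s}W_j(t)^{3/2}.\tag{11}$$

Apply Minkowski's inequality and Lemma V.4 with $q=3$, noting that $b/2<1$. ∎

*Proof of the upper bounds in Theorem III.1.* Abbreviate $S_j=S_{ij}(k)$, and put $K=\sum_jK_j(S_j)\succeq N\mu I$. Since $\sum_j\nabla f_j(x^*)=0$, equation (2) gives

$$x_i(k)-x^*=-K^{-1}\sum_j\big(U_j(S_j)+Q_j(S_j)\big).\tag{12}$$

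For $s\ge1$, the event $\{S_j=s\}$ depends only on the activations in slots $s,\dots,k$. These are drawn after the record of slot $s$ is written. Hence

$$\{S_j=s\}\ \text{ is independent of }\ \big(U_j(s),Q_j(s),K_j(s)\big).\tag{13}$$

This is trivially true for $s=0$ as well. For $b$ as in Lemma V.5, we obtain

$$\mathbb E\|x_i(k)-x^*\|^2\le C\,\mathbb E(1+S(k))^{-\min\{\gamma,b\}}.$$

If $a\kappa>\gamma$, take $b=\gamma$. Otherwise take any $b<a\kappa$. In both cases (5) gives the claim. ∎

## VI. Proof of the main results: exact first order asymptotics

*Proof of Theorem III.2, part 1.* Choose $q\in(0,3]$ with $q/2<a\kappa$, and $b\in(2q/5,q/2)$. By Lemma V.4,

$$\mathbb P(\bar W_k>k^{-2/5})\le Ck^{2q/5-b}.$$

The Borel–Cantelli lemma along powers of two gives $W_j(t)=O(t^{-2/5})$ almost surely. Thus $y_j(t)\to x^*$ and $K_j(t)\to H_j$, and (11) gives $Q_j(s)=O(s^{-3/5})$ almost surely. Since $S_j/k$ has a strictly positive limit in law, $K\to H$ and $\sqrt k\,Q_j(S_j)\to0$ in probability.

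Consider the processes

$$\mathcal M_j^{(k)}(\tau)=k^{-1/2}\sum_{t\le k\tau,\ t\text{ regular}}u_j(t),\qquad0\le\tau\le1.$$

Given $\mathcal A$, they are martingales. By Assumption B and $y_j(t)\to x^*$, their predictable covariances converge almost surely to $\tau\Sigma_j$, and their cross-covariances vanish. The sum of the conditional $(2+\delta)$-th moments of their increments is almost surely $O(k^{-\delta/2})$.

Convergence of the predictable covariances and this Lyapunov condition suffice for the martingale functional central limit theorem [15, Thm. VIII.3.33]. For almost every $\mathcal A$, the processes therefore converge jointly to $\Sigma_j^{1/2}\mathcal B_j$, with independent standard Brownian motions $\mathcal B_j$.

This conditional limit does not depend on $\mathcal A$, and the $S_j$ are functions of $\mathcal A$. The convergence therefore holds jointly with that of Lemma V.1, and the two limits are independent. With $\tau_j=e^{-T_{ij}/a}$,

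$$\big(\sqrt k\,U_j(S_j)\big)_j\Rightarrow\big(\Sigma_j^{1/2}\mathcal B_j(\tau_j)/\tau_j\big)_j\overset{d}{=}\big(\tau_j^{-1/2}\Sigma_j^{1/2}Z_j\big)_j .$$

Substitution in (12) proves (3). ∎

*Proof of part 2.* Choose $1<b<\min\{a\kappa,3/2\}$. Lemma V.5, (13) and (5) give

$$k\,\mathbb E\|Q_j(S_j)\|^2\le Ck^{1-b}\to0.\tag{14}$$

Choose $2<q<\min\{2+\delta,2a\kappa\}$. By (8) and (10), $\mathbb E\|U_j(s)\|^q\le C(1+s)^{-q/2}$. Another use of (13) and (5) gives

$$\sup_k\mathbb E\|\sqrt k\,U_j(S_j)\|^q<\infty.\tag{15}$$

By (12), (14) and (15), the variables $k\|x_i(k)-x^*\|^2$ are uniformly integrable. Their expectations converge to the second moment of the limit in (3). This equals $\Gamma_i(a)$, which is finite by (6). ∎

*Proof of attainment in part 3.* If $a\kappa\le1$, then $\Gamma_i(a)=\infty$ by (6), and equality follows from (4). Let $a\kappa>1$ and $\|\theta\|\le1$. These problems lie in one class $\mathcal P$, so (14) is uniform in $\theta$. By Lemma V.4, (13) and (5), $K-\nabla^2f(x_\theta^*)\to0$ in probability, also uniformly.

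The law of $(U_j(S_j))_j$ does not depend on $\theta$. By (15) and Hölder's inequality, we may replace $K$ by $\nabla^2f(x_\theta^*)$ in (12) at a uniform $L^2$ cost of $o(k^{-1/2})$. The convergence in part 2 is thus uniform in $\theta$. Its limit is continuous in $\theta$, so letting $\epsilon\downarrow0$ proves the claim. ∎

## VII. Proof of the main results: lower bounds

Throughout this section the noises are independent Gaussian variables, independent of $\mathcal A$. Fix $\mathcal A$ and the algorithm's own randomness.

Suppose that the oracle of node $j$ is altered after slot $s$. By induction on $t$, this can affect node $l$ by the end of slot $t$ only if $S_{lj}(t)>s$. Hence *$x_i(k)$ is unchanged if the answers at node $j$ after slot $S_{ij}(k)$ are replaced by zero*. This can be done for several nodes at once.

*Proof of (4).* An answer at $y$ equals $\nabla f_j(y)+u_j(t)-\theta_j$, and the $f_j$ are fixed. By the preceding observation, $x_i(k)$ is a function of the vectors $u_j(t)-\theta_j$ with $t\le S_j=S_{ij}(k)$. They form a Gaussian location model with Fisher information $\mathcal I=\operatorname{diag}(S_j\Sigma_j^{-1})$.

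Choose a smooth prior $\pi$ supported in $\{\|\theta\|\le\epsilon\}$, with finite Fisher information $\mathcal I_\pi$. The multivariate van Trees inequality [16] states that, for a continuously differentiable target $\psi$ and any estimator $\hat\psi$,

$$\int\mathbb E_\theta\|\hat\psi-\psi(\theta)\|^2\,d\pi\ge\operatorname{tr}\big[D(\mathcal I+\mathcal I_\pi)^{-1}D^\top\big],\qquad D=\int\frac{\partial\psi}{\partial\theta}\,d\pi .$$

Here $\psi(\theta)=x_\theta^*=(\nabla f)^{-1}(\sum_j\theta_j)$. All $N$ blocks of $D$ therefore equal $J_\epsilon=\int\nabla^2f(x_\theta^*)^{-1}d\pi$. Choose $c_\epsilon>0$ with $\mathcal I_\pi\preceq c_\epsilon\operatorname{diag}(\Sigma_j^{-1})$. Averaging over the variables we fixed gives

$$\sup_{\|\theta\|\le\epsilon}\mathbb E_\theta\|x_i(k)-x_\theta^*\|^2\ge\sum_j\operatorname{tr}(J_\epsilon\Sigma_jJ_\epsilon)\ \mathbb E\frac1{S_{ij}(k)+c_\epsilon}.\tag{16}$$

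Multiply by $k$, and apply Lemma V.1 and Fatou's lemma. Since $J_\epsilon\to H^{-1}$ as $\epsilon\downarrow0$, we obtain (4). ∎

**Lemma VII.1.** For either oracle, every schedule, every algorithm and all $i,j,k$,

$$\mathcal R_i(k)\ge c\,\mathbb E(1+S_{ij}(k))^{-\gamma},$$

where $c$ does not depend on the schedule.

*Proof.* Put $\lambda=(\mu+L)/2$. In the first order case, apply (16) with all base costs equal to $\lambda\|x\|^2/2$, all covariances equal to $\sigma^2I/d$, and $\epsilon=B$.

In the zeroth order case, the hard problem must be chosen before $S_{ij}(k)$ is known. We therefore build one prior that is hard for every sample size. Take $\mathcal N(0,\sigma^2)$ noise. Let $\phi$ be smooth and supported in the unit ball, with $\phi(x)=\mathbf e_1^\top x$ for $\|x\|\le1/2$. Let $\omega_0,\omega_1,\dots$ be independent uniform signs. For $0<\eta\le1/8$, define

$$h_m=4^{-m},\qquad\chi_0=0,\qquad\chi_{m+1}=\chi_m+\eta\,\omega_mh_m^p\,\mathbf e_1 .$$

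Give every node other than $j$ the cost $\lambda\|x\|^2/2$, and put

$$f_j(x)=\frac\lambda2\|x\|^2-N\lambda\eta\sum_{m\ge0}\omega_mh_m^{p+1}\,\phi\Big(\frac{x-\chi_m}{h_m}\Big).$$

We have $\|\chi_{m+1}-\chi_m\|+h_{m+1}\le3h_m/8$. Each term of the series is thus supported inside the region where all earlier terms are affine. For each order from 2 to $p+1$, the derivatives of the terms have disjoint supports and are bounded by $C\eta$. The series converges in $C^p$, and the Lipschitz bounds pass to the limit. For small enough $\eta$, all these problems belong to $\mathcal P$.

The point $\chi_\infty=\eta\sum_m\omega_mh_m^p\mathbf e_1$ lies in the affine region of every term. Hence $\nabla f(\chi_\infty)=0$, and $x^*=\chi_\infty$.

Given $\mathcal A$, put $s=S_{ij}(k)$ and replace the later answers at $j$ by zero. Let $m$ be the least index with $(1+s)h_m^{2p+2}\le1$. Then $h_m\ge\frac14(1+s)^{-1/(2p+2)}$. Condition on all signs except $\omega_m$.

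Flipping $\omega_m$ moves $x^*$ by $2\eta h_m^p$. It alters only terms of index at least $m$, so it changes $f_j$ by at most $Ch_m^{p+1}$ everywhere. By the chain rule, the two laws $P_\pm$ of the execution satisfy

$$\operatorname{KL}(P_+\|P_-)\le C\,s\,h_m^{2p+2}\le C.$$

Therefore $\int\min(dP_+,dP_-)\ge\frac12e^{-\operatorname{KL}}\ge c$ [17, Lemma 2.6]. The squared distances from any point to the two minimizers sum to at least $2\eta^2h_m^{2p}$. The conditional Bayes risk is thus at least $ch_m^{2p}\ge c(1+s)^{-\gamma}$. Averaging proves the lemma. ∎

*Proof of the lower bounds in Theorem III.1.* Taking $j=i$ in Lemma VII.1 gives $\mathcal R_i(k)\ge ck^{-\gamma}$.

Let $a\kappa\le\gamma$, and choose $j$ separated from $i$ by a minimum cut. Fix $t_1$ such that $\kappa\zeta_t^2\le1/2$ for $t>t_1$. If no edge of the cut is active in slots $t_1+1,\dots,k$, then $S_{ij}(k)\le t_1$. Hence

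$$\mathcal R_i(k)\ge c\prod_{t=t_1+1}^k(1-\kappa\zeta_t^2)=k^{-a\kappa+o(1)}.$$

Moreover, $T_{ij}$ dominates an exponential variable of rate $\kappa$. Lemmas VII.1 and V.1 and Fatou's lemma give

$$\liminf_kk^\gamma\mathcal R_i(k)\ge c\,\mathbb E\,e^{\gamma T_{ij}/a}=\infty .\qquad∎$$

*Proof of Corollary III.3.* The claims about the proposed algorithm follow from the two theorems and $\mathcal C_k\sim2\sqrt{ak}$.

For the converse, monotonicity gives $\zeta_t\le\mathcal C_k/t$ for $t\le k$. Put $s=1+\lceil2N\mathcal C_k^2\rceil$. The probability that node $i$ has an active link in some slot of $(s,k]$ is at most

$$N\sum_{s<t\le k}\zeta_t^2\le\frac{N\mathcal C_k^2}s\le\frac12 .$$

For $j\ne i$, we thus have $S_{ij}(k)\le s$ with probability at least $1/2$. Apply Lemma VII.1. ∎

## VIII. Conclusion

Under independent activations with $\zeta_k\sim\sqrt{a/k}$, zeroth and first order optimization retain the centralized rate exactly when $a\kappa>\gamma$. In the first order case, the local minimax risk is $\Gamma_i(a)/k$, so first passage percolation on the network gives the exact price of uncoordinated communication. The optimal MSE–communication rate over nonincreasing schedules is $\mathcal C_k^{-2\gamma}$.

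Two questions remain open. At and below the threshold, our bounds match only up to a factor $k^{o(1)}$. We also do not know whether a gossip recursion that keeps a few $d$-dimensional vectors per node can reach the threshold.

## References

[1] A. K. Sahu, D. Jakovetić, D. Bajović and S. Kar, "Communication-efficient distributed strongly convex stochastic optimization: Non-asymptotic rates," arXiv:1809.02920, 2018.

[2] A. K. Sahu, D. Jakovetić and S. Kar, "Communication optimality trade-offs for distributed estimation," arXiv:1801.04050, 2018.

[3] P. Bianchi, G. Fort and W. Hachem, "Performance of a distributed stochastic approximation algorithm," *IEEE Trans. Inf. Theory*, 2013.

[4] G. Lan, S. Lee and Y. Zhou, "Communication-efficient algorithms for decentralized and stochastic optimization," *Math. Program.*, 2020.

[5] H. Yu and R. Jin, "On the computation and communication complexity of parallel SGD with dynamic batch sizes for stochastic non-convex optimization," *ICML*, 2019.

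[6] X. Li, J. Liang, X. Chang and Z. Zhang, "Statistical estimation and inference via local SGD in federated learning," arXiv:2109.01326, 2021.

[7] M. Bradonjić, E. Kohler and R. Ostrovsky, "Near-optimal radio use for wireless network synchronization," *ALGOSENSORS*, 2009.

[8] D. Bajović, J. Xavier, J. M. F. Moura and B. Sinopoli, "Consensus and products of random stochastic matrices: Exact rate for convergence in probability," *IEEE Trans. Signal Process.*, 2013.

[9] T. J. Maranzatto and M. Michelen, "Age of gossip from connective properties via first passage percolation," arXiv:2409.12710, 2024.

[10] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control Optim.*, 1992.

[11] B. T. Polyak and A. B. Tsybakov, "Optimal order of accuracy of search algorithms in stochastic optimization," *Probl. Inf. Transm.*, 1990.

[12] C. Huang and X. Huo, "A distributed one-step estimator," *Math. Program.*, 2019.

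[13] J. C. Duchi and F. Ruan, "Asymptotic optimality in stochastic optimization," *Ann. Statist.*, 2021.

[14] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[15] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, 2003.

[16] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
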